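# A SHORT PROOF OF THE INDUCTION THEOREM FOR SYNTACTIC TRANSLATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a known deterministic right linear grammar has $q$ productions and $n$ variables, none of them useless, and that each production emits an unknown word. Thrift showed that finitely many chosen sentences reveal these words up to equivalence. We prove this with one cancellation identity, observing for each production the first sentence that uses it. There are $q-n+1$ such sentences. For a nonempty output alphabet, no smaller set fixed in advance works for all translations.

## 1. INTRODUCTION

Let $G=(V_N,V_T,P,S)$ be a right linear grammar with $n$ variables and $q$ productions. Its *wiring diagram* has the nodes $V_N\cup\{F\}$. A production $A\to aB$ gives an arc from $A$ to $B$, and a production $A\to a$ gives an arc from $A$ to $F$, each labelled $a$. A walk from $S$ to $F$ will be called *complete*.

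We keep the two assumptions of Thrift [11] throughout. Every variable lies on a complete walk, and $G$ is deterministic: arcs leaving the same node have different labels. A sentence is then spelled by exactly one complete walk, and we identify the two.

**Definition.** A *syntactic translation* $f$ assigns to each arc a word over a finite alphabet $\Phi$. It extends to walks by $f(e_1\cdots e_m)=f(e_1)\cdots f(e_m)$. Two translations are *equivalent* if they agree on all complete walks. We write $\Lambda$ for an empty word or walk.

The induction theorem of [11] says that an observer who knows $G$ can find a translation equivalent to $f$ from the values of $f$ on finitely many sentences of his choice. The proof there uses $q-n+1$ sentences. It builds a spanning tree, eliminates the other arcs layer by layer in an enlarged free group, and then appeals to a separate implicit function theorem [10].

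In later terminology the chosen sentences form a *test set*. The closest later work is that of Karhumäki, Rytter and Jarominek [5], who give a regular language a test set with one word per transition. Applied to complete walks, this yields the theorem with $q$ sentences. The simplest earlier argument known to me has two stages. (I recall it from the test set literature and have not checked it against the text of [5].) A lemma shows that morphisms agreeing on $xy$, $xy'$ and $x'y$ also agree on $x'y'$, and an induction then spreads agreement to all walks. Mayer and Hamza [6] follow a similar plan for context-free grammars, with a larger lemma and a least counterexample.

Here the two stages are replaced by one formula, (3) below, which writes the translation of any sentence in terms of the observed words. The sentences are specified by a one-line rule that gives the sharp count. The proof needs no spanning tree, no induction and no lemma on word equations. It consists of Section 2 and the proof of Theorem 1; the later results are supplements.

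The ingredients are not new. Passing to the free group occurs in [11] and in Plandowski [9]. The ordering of walks is taken from [6]. The telescoping is of the kind that produces Schreier's generators for a subgroup; see [2] and [4, Lemma 6.1]. The simplification lies in applying it to first walks, for which every factor is an observed word or its inverse.

## 2. FIRST WALKS

Number the arcs. Order walks by length, and walks of equal length lexicographically. Every nonempty set of walks has a first element, and $x\le x'$, $y\le y'$ imply $xy\le x'y'$.

**Definition.** For an arc $e$, let $w_e$ be the first complete walk that uses $e$. Let $W$ be the set of all the $w_e$. For a variable $A$, let $v_A$ be the first complete walk that visits $A$.

Let $p_A$ be the first walk from $S$ to $A$, and $s_A$ the first walk from $A$ to $F$, so that $p_S=s_F=\Lambda$. Since the order respects concatenation,

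$$v_A=p_As_A,\qquad w_e=p_A\,e\,s_B\quad\text{for an arc } e:A\to B. \tag{1}$$

A walk that uses an arc visits both its ends. Therefore

$$v_A=w_e\quad\text{for every arc $e$ of $v_A$ that enters or leaves } A. \tag{2}$$

In particular, every $v_A$ belongs to $W$.

## 3. THE INDUCTION THEOREM

**THEOREM 1:** *The set $W$ depends only on $G$ and the numbering of its arcs, and has at most $q-n+1$ elements. For every translation $f$, each translation $g$ satisfying*

$$g(w)=f(w)\qquad (w\in W) \tag{E}$$

*is equivalent to $f$, and such a $g$ can be computed from the words $f(w)$, $w\in W$.*

**Proof:** Regard $\Phi^*$ as a subset of the free group on $\Phi$. If $w=e_1\cdots e_m$ is a complete walk through the nodes $S,A_1,\dots,A_{m-1},F$, then

$$f(w)=f(w_{e_1})\,f(v_{A_1})^{-1}\,f(w_{e_2})\cdots f(v_{A_{m-1}})^{-1}\,f(w_{e_m}). \tag{3}$$

Indeed, substitute (1) on the right. The end factors $f(p_S)$ and $f(s_F)$ are empty, and between $f(e_i)$ and $f(e_{i+1})$ stands

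$$f(s_{A_i})\,\bigl(f(p_{A_i})f(s_{A_i})\bigr)^{-1}\,f(p_{A_i})=\Lambda .$$

Formula (3) holds for every translation, and its right side involves only walks in $W$. So every solution of (E) is equivalent to $f$.

To find a solution, try the finitely many $g$ in which each $g(e)$ is a factor of the observed word $f(w_e)$. The search succeeds because $f$ is among them.

For the count, send each $w\in W$ to the last arc $e$ along it with $w_e=w$. This map is injective. For each variable $A\ne S$, it misses any arc by which $v_A$ enters $A$, since by (2) both that arc and the following one satisfy $w_e=v_A$. Hence $|W|\le q-(n-1)$. ∎

For example, take the grammar used in [11]:

$$S\to aV\mid bT,\quad T\to aT\mid cU\mid b,\quad U\to bS\mid a,\quad V\to cU\mid bU.$$

Number the arcs in alphabetical order of their labels. Then

$$W=\{bb,\ aba,\ aca,\ bab,\ bca,\ abbbb\},$$

with $v_S=v_T=bb$ and $v_U=v_V=aba$. For the sentence $baca$, formula (3) reduces to

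$$f(baca)=f(bab)\,f(bb)^{-1}f(bca).$$

The count cannot be improved for any of the grammars considered. The reason is a dimension argument familiar from basis path testing [8].

**THEOREM 2:** *Let $\Phi$ be nonempty. For any set $W'$ of fewer than $q-n+1$ sentences, there are two inequivalent translations that agree on $W'$.*

**Proof:** A prefix of $p_B$ ending at $A$ must be $p_A$. So the walks $p_A$, $A\in V_N$, form a tree $\mathcal T$ with $n-1$ arcs. If $e\notin\mathcal T$, then $e$ is the first arc of $w_e$ outside $\mathcal T$. These $q-n+1$ walks $w_e$ are therefore distinct, and by Theorem 1 they make up $W$.

Attach to each walk the vector counting its uses of each arc. The vectors of $W$ are linearly independent over $\mathbb Q$, since $w_e$ uses $e$ and no earlier member of $W$ does. Hence some integer vector $z$ is orthogonal to the vectors of $W'$ but not to all those of $W$. Choose $\phi\in\Phi$ and put

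$$f(e)=\phi^{\max(z_e,0)},\qquad g(e)=\phi^{\max(-z_e,0)}.$$

These translations agree on $W'$ but not on $W$. ∎

## 4. THE DIRECT SOLUTION

The search in Theorem 1 can be replaced by trimming the observed words. Emitting common prefixes as early as possible is the "onward" normalization used in transducer learning [3], and the correction step below is a shortest path relaxation [1]. A polynomial time method for the related tree-to-string problem is given in [7].

Write $y_e=f(w_e)$ and $y_A=f(v_A)$; all these words are observed. We maintain a factorization $y_A=P_AQ_A$ for each variable $A$, and put $Q_F=\Lambda$.

1. Set $P_S=\Lambda$. For $A\neq S$, let $P_A$ be the longest common prefix of the words $y_e$ with $e$ leaving $A$. By (2), $y_A$ is one of these words.
2. While some arc $e:A\to B$ has $|P_A|+|Q_B|>|y_e|$, move the last letter of $P_A$ to the front of $Q_A$.
3. For each arc $e:A\to B$, define $g(e)$ by $y_e=P_A\,g(e)\,Q_B$.

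**THEOREM 3:** *For every translation $f$, this procedure is well defined, makes at most $\sum_{A\in V_N}|y_A|$ moves, and returns a translation $g$ equivalent to $f$.*

**Proof:** We claim that at all times, for every variable $A$,

$$|P_A|\ge|f(p_A)|,\quad\text{or equivalently}\quad |Q_A|\le|f(s_A)|. \tag{4}$$

The second inequality is trivial at $F$. By (1), the claim holds after step 1. When an arc $e:A\to B$ calls for a move,

$$|P_A|>|y_e|-|Q_B|\ge|y_e|-|f(s_B)|\ge|f(p_A)|.$$

So $P_A$ has a letter to move, and (4) survives. Each move shortens some $P_A$, which gives the bound on their number.

At the end, let $e:A\to B$ be any arc. The word $P_A$ is a prefix of $y_e$. By (4), $Q_B$ is a suffix of $f(s_B)$ and hence of $y_e$. The two do not overlap, so $g(e)=P_A^{-1}y_eQ_B^{-1}$ lies in $\Phi^*$. Multiplying these expressions along a complete walk gives the right side of (3). ∎

This also yields the feasibility criterion of [11, Section 4] for the tree $\mathcal T$ and the walks $W$. Call an assignment $t$ of words to the arcs of $\mathcal T$ *admissible* if

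- (i) $t(p_A)$ is a prefix of $y_e$ for every arc $e\notin\mathcal T$ leaving a variable $A$;
- (ii) the lengths $|t(e)|$ extend to nonnegative integer weights $\ell$ on all arcs, with total weight $\ell(w)=|f(w)|$ for each $w\in W$.

These are the tree composition condition and the length condition of [11]. We compare assignments coordinatewise by the numbers $|t(p_A)|$, so that moving letters toward the root increases an assignment.

**COROLLARY:** *There is exactly one maximal admissible assignment. It is the restriction to $\mathcal T$ of the translation $g$ of Theorem 3, and so it extends to a solution of* (E).

**Proof:** The restriction is admissible because $g$ solves (E). For a tree arc $e:A\to B$ we have $w_e=v_B$, so step 3 gives $P_B=P_A\,g(e)$. Thus $g(p_A)$ is the final value of $P_A$.

Let $t$ be admissible. Then (i) also holds for a tree arc $e$ leaving $A$. Indeed, $w_e=w_{e'}$ for the first arc $e'$ of $w_e$ outside $\mathcal T$, and the tree path preceding $e'$ extends $p_A$. So $|P_A|\ge\ell(p_A)$ after step 1. The proof that moves preserve (4) used only that the weights $|f(e)|$ are nonnegative and have the observed totals on $W$. By (ii) it applies to $\ell$ as well, giving $|g(p_A)|\ge|t(p_A)|$ for all $A$. Both words are prefixes of $y_A$, so equality for all $A$ forces $t=g$ on $\mathcal T$. ∎
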